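\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hfill$\Box$\end{trivlist}}

\begin{document}
\title{Long steps force strong convergence of the proximal scheme\\ for equations with analytic monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The proximal point (iterated Lavrentiev) scheme for ill-posed monotone equations in a Hilbert space is known to converge, in general, only weakly. It is proved here that it converges in norm for every analytic monotone operator if a long step is taken infinitely often, however rarely. Two conditions on the steps are given, and the exponents in both are shown to be optimal. A Carleman class of monotone operators is proved to admit a universal sequence of steps giving convergence in norm if and only if the class is quasi-analytic. Stopping rules for noisy data are justified.
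\end{abstract}

\section{Introduction}

We consider the equation
\begin{equation}\label{eq}
F(u)=f
\end{equation}
in a real Hilbert space $H$. The operator $F:H\to H$ is smooth and monotone, that is,
$$
\langle F(u)-F(v),u-v\rangle\ge0,\qquad u,v\in H.
$$
The set $\mathcal N$ of solutions is closed and convex, and we suppose that it is not empty. Given an initial guess $u_0$, we write $y$ for the point of $\mathcal N$ nearest to $u_0$. For $u_0=0$ this is the minimal-norm solution. The available data $f_\delta$ satisfy $\|f_\delta-f\|\le\delta$. Put
$$
M_j(R):=\sup_{\|u\|\le R}\|F^{(j)}(u)\|.
$$
We call $F$ {\it analytic} if for every $R$ there is a $C$ such that $M_j(R)\le C^{j+1}j!$ for all $j\ge0$. Continuous polynomial operators are analytic. So is $Au+S^*g(Su)$, where $A$ is bounded and linear, $g$ is a real-analytic function on $\mathbb R$, and $S:H\to C[0,1]\subset L^2(0,1)$ is bounded and linear. No lower bound on $F'$ is imposed, so \eqref{eq} may be ill-posed.

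Hoang and Ramm \cite{HR} use Newton steps to follow the solutions of the regularized equations $F(V)+a_nV=f_\delta$. The center of the regularization stays at the origin, and this is what produces convergence in norm. They obtain convergence to $y$ for the discrepancy threshold $C_1\delta^\gamma$ with $\gamma<1$. If the center is moved to the latest approximation, one gets the scheme
\begin{equation}\label{ppa}
F(u_{n+1})+a_n(u_{n+1}-u_n)=f,\qquad a_n>0,
\end{equation}
with $f_\delta$ in place of $f$ for noisy data. This is the nonstationary iterated Lavrentiev method, or the proximal point algorithm. It converges weakly if $\sum a_n^{-2}=\infty$, and in norm if, in addition, $F$ is linear \cite{BL}.

Rockafellar \cite{R} asked whether the convergence is always in norm. G\"uler \cite{G} showed that it is not, using Baillon's example \cite{B}; see also \cite{Hu,BMR} and, for averaged iterates, \cite{BT}. The known sufficient conditions for convergence in norm are geometric: symmetry, compactness of the orbit, a solution set with interior points, or a form of strict monotonicity (see the survey \cite{PS}). In their absence one modifies the scheme, by fixing the center or by adding projections \cite{SS}. We know of no earlier result that derives convergence of \eqref{ppa} in norm from smoothness alone.

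Our aim is to find out when smoothness can replace the fixed center. Put
\begin{equation}\label{not}
\lambda_n:=\frac1{a_n},\qquad t_n:=3+\sum_{i<n}\lambda_i,\qquad \theta_n:=\ln\ln t_n,\qquad \kappa_n:=\theta_{n+1}-\theta_n.
\end{equation}
We prove three theorems.
\begin{itemize}
\item For every analytic monotone $F$ the scheme converges in norm to $y$ if $\sum\kappa_n^2=\infty$, or if $\limsup n^{-1/4}\theta_n>0$. In particular, it is enough that $\lambda_n\ge t_n^{1+\epsilon}$ for some $\epsilon>0$ and infinitely many $n$. The other steps are arbitrary. A discrepancy principle with $\gamma=1$ applies (Theorem~\ref{main}).
\item The exponents $2$ and $1/4$ are optimal, even for gradients of entire convex functions (Theorem~\ref{sharp}).
\item A Carleman class admits one sequence $(a_n)$ that gives convergence in norm for all of its monotone operators exactly when it is quasi-analytic (Theorem~\ref{dc}).
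\end{itemize}

The positive results start from the reflection argument of Bruck \cite{Bru} and Br\'ezis and Lions \cite{BL} for odd operators; see also \cite{O}. We replace symmetry by propagation of smallness: if $z$ nearly solves \eqref{eq}, then, to a lesser degree, so do the points $y-\epsilon(z-y)$. Lemma~\ref{refl} quantifies this, with the help of an argument of Glaeser's type \cite{Gl}. Our examples use Baillon's idea of a chain of planar rotations and the slowly turning curves of \cite{GL,Hu}.

\section{Auxiliary and main results}

The numbers $a_n>0$ need not be monotone. We write $u_n$ and $u_n^\delta$ for the iterates with data $f$ and $f_\delta$, and $\Delta_n:=u_{n+1}-u_n$. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line.

Let $m_0=1$, $m_j>0$ and $m_j^2\le m_{j-1}m_{j+1}$. We say that $F$ belongs to the {\it Carleman class} $C\{m_j\}$ if for every $R$ there is a $C$ with $M_j(R)\le C^{j+1}m_j$ for all $j$. The class is {\it quasi-analytic} if $\sum m_j/m_{j+1}=\infty$. The analytic operators form the quasi-analytic class $C\{j!\}$.

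\subsection{Auxiliary results}

We use three classical facts.

(A) (Chebyshev, Bernstein, Markov; see \cite{DL}.) Let $p$ be a polynomial of degree at most $k$ with $|p|\le1$ on $[-1,1]$. Then $|p'|\le k^2$ on $[-1,1]$. For real $x$ with $|x|=\cosh v$, $v\ge0$, one has $|p(x)|\le e^{kv}\le e^{k\sqrt{2(|x|-1)}}$. For complex $z$ one has $|p(z)|\le(2|z|+1)^k$.

(B) (Bernstein; see \cite[Theorem 8.2]{T}.) Let $\psi$ be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\varrho>1$. Then some polynomial of degree at most $k$ is within $2M\varrho^{-k}/(\varrho-1)$ of $\psi$ on $[-1,1]$.

(C) (Denjoy, Carleman; see \cite[Section 1.3]{Ho}.) Consider functions with $|\psi^{(j)}|\le C^{j+1}m_j$ for all $j$. In the quasi-analytic case, such a function on an interval vanishes identically if it vanishes on a subinterval. Otherwise there is such a function on $\mathbb R$ that is nonnegative, nonzero and compactly supported.

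Let $J_n$ be the map $u_n\mapsto u_{n+1}$. It is defined on all of $H$, and both $J_n$ and $I-J_n$ are nonexpansive (see \cite{D,R}). Thus, for any sequence $(v_n)$,
\begin{equation}\label{pseudo}
\|u_n-v_n\|\le\|u_0-v_0\|+\sum_{i<n}\|v_{i+1}-J_iv_i\|.
\end{equation}
Also, if $v_{i+1}+\lambda_i(g_i-f)=v_i$ for some $g_i\in H$, then
\begin{equation}\label{defect}
\|v_{i+1}-J_iv_i\|\le\lambda_i\|F(v_{i+1})-g_i\|.
\end{equation}

\begin{lem}\label{basic}
Let $F$ be monotone and continuous, and let $R:=\|u_0-y\|$. The residuals $\|F(u_n)-f\|$ do not increase, and the same is true for noisy data. The numbers
$$
\mu_n:=\|\Delta_n\|^2+2\lambda_n\langle F(u_{n+1})-f,u_{n+1}-y\rangle
$$
are equal to $\|u_n-y\|^2-\|u_{n+1}-y\|^2$. Hence $\|u_n-y\|\le R$, $\sum\mu_n\le R^2$, and
\begin{equation}\label{res}
\|F(u_n)-f\|\le R/\lambda_i,\qquad i<n.
\end{equation}
If $\sum\lambda_n^2=\infty$ and $F$ lies in a quasi-analytic class, then $u_n\rightharpoonup y$.
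\end{lem}

\begin{proof}
Put $r_n=F(u_n)-f$, so that $\Delta_n=-\lambda_nr_{n+1}$. Monotonicity gives $\langle r_{n+1}-r_n,r_{n+1}\rangle\le0$, so $\|r_{n+1}\|\le\|r_n\|$. Solvability was not used here. The formula for $\mu_n$ follows by expanding $\|u_{n+1}-y-\Delta_n\|^2$. It implies $\|r_n\|^2\sum_{i<n}\lambda_i^2\le R^2$, which gives \eqref{res}.

If $\sum\lambda_n^2=\infty$, then $r_n\to0$, and all weak cluster points of $(u_n)$ lie in $\mathcal N$, since $F$ is maximal monotone. By (C), the convex set $\mathcal N$ contains the line through any two of its points. So $\mathcal N=y+Y$ with a closed subspace $Y$, and $u_0-y\perp Y$. For $v\in Y$ one has $\langle F(u)-f,u-y-sv\rangle\ge0$ for all real $s$. Therefore $F(u)-f\perp Y$ for all $u$, and $u_n-y\perp Y$ for all $n$. The only possible weak cluster point is $y$.
\end{proof}

\begin{lem}\label{stop}
Suppose that $\|u_n-y\|\to0$. Then $\|u^\delta_{n_\delta}-y\|\to0$ as $\delta\to0$ for each of the following rules.

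{\rm(a)} Any $n_\delta$ with $n_\delta\to\infty$ and $\delta t_{n_\delta}\to0$.

{\rm(b)} Let $C_1>1$, let $u_0\notin\mathcal N$, and let $t_n\ge2t_{n-1}$ hold infinitely often. Take for $n_\delta$ the largest $n$ such that $t_n\ge2t_{n-1}$ and $\|F(u_n^\delta)-f_\delta\|>C_1\delta$. It exists for all small $\delta$.
\end{lem}

\begin{proof}
By \eqref{pseudo} and \eqref{defect}, $\|u_n^\delta-u_n\|\le\delta t_n$. This proves (a).

For (b), fix $m$ and start the noisy scheme from $v_m=y$ at the index $m$. The residuals of this orbit are at most $\delta$, and $\|u_n^\delta-v_n\|\le\|u_m^\delta-y\|$ for $n\ge m$. Since $I-J_n$ is nonexpansive for noisy data too,
$$
\|F(u_n^\delta)-f_\delta\|\le\delta+a_{n-1}\|u_m^\delta-y\|,\qquad n>m.
$$
So every $n>m$ that has both properties in (b) satisfies
$$
(C_1-1)\delta t_n\le2\|u_m^\delta-y\|.
$$
With $m=0$ this shows that there are only finitely many such $n$. No $u_n$ lies in $\mathcal N$, because $u_{n+1}\in\mathcal N$ implies $u_n=u_{n+1}$. Hence $n_\delta$ exists for small $\delta$ and tends to infinity. It follows that $\limsup(C_1-1)\delta t_{n_\delta}\le2\|u_m-y\|$ for every $m$, and (a) applies.
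\end{proof}

The next lemma is the substitute for symmetry.

\begin{lem}\label{refl}
Let $F$ be analytic and monotone, $F(0)=0$, and $R>0$. There is a constant $C_0\ge1$ with the following property. If $\|z\|,\|w\|\le R$, $L\ge1$, $\sigma\ge\max(\|F(z)\|,e^{-L})$ and $0<\epsilon\le1$, then
\begin{equation}\label{key}
-\langle F(w),z\rangle\le\frac3\epsilon\langle F(w),w\rangle+\frac{C_0L^4}{\epsilon^2}\,e^{C_0L\sqrt\epsilon}\,\sigma.
\end{equation}
\end{lem}

\begin{proof}
Put $X=-\langle F(w),z\rangle$ and $q=\langle F(w),w\rangle\ge0$. We may assume that $X>0$. Let $S=\sigma+q+X$.

The functions $t\mapsto\langle F(x+tv),v'\rangle$ with $\|x\|,\|v\|,\|v'\|\le2R$ extend holomorphically, with a common bound, to a fixed ellipse around $[-1,1]$. By (B) there is an integer $k$, $2\le k\le CL$, such that each of them is within $\sigma$ of a polynomial of degree less than $k$ on $[-1,1]$.

Fix $s\in[0,\frac12]$. For $|t|\le1$ put $x=sz+tw$ and $\pi(t)=\langle F(x),w\rangle$. Let $b\in[0,\frac12]$. Add the monotonicity inequalities for the pairs $(x,z)$, $(x,w)$, $(x,0)$ with the weights $s$, $b$, $1-s-b$. This gives
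$$
(t-b)\pi(t)\ge s\langle F(z),x-z\rangle+b\langle F(w),x-w\rangle\ge-R\sigma-b\big(sX+(1-t)q\big).
$$
With $b=0$ we get $t\pi(t)\ge-R\sigma$ on $[-1,1]$. With $b=\frac12$ we get $\pi(t)\le CS$ on $[0,\frac14]$.

Let $p$ be the polynomial that approximates $\pi$, and let $P(t)=tp(t)$. Then $P\ge-C\sigma$ on $[-1,1]$ and $|P|\le CS$ on $[0,\frac14]$. By (A), $|P''|\le Ck^4S$, first on $[0,\frac14]$ and then on $[-k^{-2},k^{-2}]$. Since $P(0)=0$, Taylor's formula at $\pm t$ gives
$$
t|p(0)|\le C\sigma+Ck^4St^2,\qquad 0<t\le k^{-2}.
$$
Take $t=k^{-2}\sqrt{\sigma/S}$. We obtain $|\langle F(sz),w\rangle|=|\pi(0)|\le Ck^2\sqrt{\sigma S}$.

Monotonicity also gives $0\le\langle F(sz),z\rangle\le R\sigma$. So the function $\psi(s):=\langle F(sz),w+\epsilon z\rangle$ is bounded by $Ck^2\sqrt{\sigma S}$ on $[0,\frac12]$. Applying (A) to its approximating polynomial, we get
$$
|\psi(-\epsilon)|\le A\sqrt{\sigma S},\qquad A:=Ck^2e^{3k\sqrt\epsilon}.
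$$
Finally, monotonicity for the pair $(w,-\epsilon z)$ yields
$$
\epsilon X\le q-\psi(-\epsilon)\le q+\frac\epsilon2(\sigma+q+X)+\frac{A^2\sigma}{2\epsilon}.
$$
Thus $X\le3q/\epsilon+\sigma+A^2\sigma/\epsilon^2$, and \eqref{key} follows.
\end{proof}

\begin{lem}\label{cover}
Let $\mu$ be a finite positive measure on $\mathbb R$, and let $(\alpha_j,\beta_j)$ be disjoint intervals of lengths $h_j>0$. If
$$
\int_{s\le\alpha_j}\frac{d\mu(s)}{(\beta_j-s)^2}\ge c_0>0\qquad\text{for all }j,
$$
then $\sum h_j^2\le C\mu(\mathbb R)/c_0$, where $C$ is an absolute constant.
\end{lem}

\begin{proof}
We may assume that there are finitely many intervals. Put $I_{j,\nu}=[\beta_j-2^\nu h_j,\beta_j]$ for $\nu\ge1$. The integral is at most $\sum_\nu4^{1-\nu}h_j^{-2}\mu(I_{j,\nu})$. Hence to each $j$ we can assign a $\nu$ with
$$
\mu(I_{j,\nu})\ge\frac{c_0}{10}\,2^{3\nu/2}h_j^2.
$$
Consider the indices $j$ with a given $\nu$. Going through them in order of decreasing length, select disjoint intervals $I_{i,\nu}$ so that each $I_{j,\nu}$ meets a selected one with $h_i\ge h_j$. The disjoint intervals $(\alpha_j,\beta_j)$ attached in this way to $i$ lie in an interval of length $3\cdot2^\nu h_i$. For them,
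$$
\sum h_j^2\le3\cdot2^\nu h_i^2\le30c_0^{-1}2^{-\nu/2}\mu(I_{i,\nu}).
$$
Now sum over $i$ and then over $\nu$.
\end{proof}

The last two lemmas are needed only for Theorem~\ref{sharp}. In them $N$ is an integer larger than a suitable absolute constant, $K\ge N^2$ is even, and
$$
\eta:=\frac1N,\qquad B:=N^K,\qquad g(\xi,\zeta):=\frac{\xi^K}{(\zeta+\eta)^{K-1}}\quad(\zeta>-\eta).
$$
The function $g$ is convex, being the perspective of $\xi^K$. With $w=\xi/(\zeta+\eta)$,
$$
\nabla g=\big(Kw^{K-1},\,-(K-1)w^K\big).
$$
In particular, $\nabla g(0,\zeta)=0$, and $|\nabla g|\le2KB$ on $[0,1]^2$.

\begin{lem}\label{stage}
Let $\eta<r\le1$. Let $0<\tau_0<\tau_1<\dots$ tend to infinity, with $\tau_0\le B^{-2}$ and
\begin{equation}\label{adm}
\tau_{n+1}\le\max(B^{-2},e^{K/N}\tau_n)\qquad\text{whenever }\tau_n\le B^2.
\end{equation}
Then there are points $z_n=(\xi_n,\zeta_n)\in[0,1]^2$ with
$$
z_0=(r,0),\qquad z_{n+1}+(\tau_{n+1}-\tau_n)\nabla g(z_{n+1})=z_n,
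$$
and an index $n^*\ge1$ such that
$$
\tau_{n^*}\le B^2,\qquad \xi_{n^*}\le\eta,\qquad r^2-\frac{13}N\le\zeta_{n^*}^2\le r^2.
$$
\end{lem}

\begin{proof}
Put $s=\tau_{n+1}-\tau_n$. The equation for $z_{n+1}$ reduces to
$$
w\big(\zeta_n+\eta+s(K-1)w^K\big)+sKw^{K-1}=\xi_n,
$$
which has one positive root $w=w_{n+1}$. Thus $\xi_n$ is positive and decreases, while $\zeta_n$ increases.

Let $d_n=|z_{n+1}-z_n|$ and $E=(1-1/K)\xi^2+(\zeta+\eta)^2$. One has $\nabla E\cdot\nabla g=0$. Expanding $E$ at $z_{n+1}$, we get
\begin{equation}\label{energy}
0\le E(z_n)-E(z_{n+1})\le d_n^2.
\end{equation}
Hence $\zeta_n\le r$ and $\sum d_n\le2$. Also $\ln(w_n/w_{n+1})\ge d_n/2$. So the numbers $G_n=|\nabla g(z_n)|$ satisfy
$$
G_{n+1}\le G_ne^{-(K-1)d_n/2},\qquad \tau_nG_n\le\tau_0G_0+\sum_{i<n}d_i\le3.
$$

As long as $\xi_n>\eta$, one has $w_n\ge\eta/2$, and so $\tau_n\le3/G_n\le(2N)^K$. Therefore there is a first $n^*$ with $\xi_{n^*}\le\eta$. Condition \eqref{adm} applies for $n<n^*$, and it gives $\tau_{n^*}\le e^{K/N}(2N)^K\le B^2$.

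Let $n<n^*$. We have $d_n\le\tau_{n+1}G_{n+1}$. If $\tau_{n+1}\le B^{-2}$, then $d_n\le2K/B\le1/N$. Otherwise
$$
d_n\le3e^{K/N-(K-1)d_n/2},
$$
and $d_n\ge5/N$ would give $d_n\le3e^{-N}$, a contradiction. So $d_n\le5/N$ in both cases. By \eqref{energy}, $E(z_{n^*})\ge r^2-1/K-10/N$. Since $\xi_{n^*}\le\eta$, the lower bound for $\zeta_{n^*}^2$ follows.
\end{proof}

\begin{lem}\label{poly}
There is a polynomial $P$ on $\mathbb R^2$, of degree at most $140\sqrt N\ln B$, whose Hessian is positive definite everywhere, such that $P(0)=0$, $\nabla P(0)=0$, and
$$
|\nabla P-\nabla g|\le B^{-10},\qquad |P|\le B^2,\qquad|\nabla P|\le B^2\qquad\text{on }[0,1]^2.
$$
\end{lem}

\begin{proof}
Let $h(\zeta)=(\zeta+\eta)^{1-K}$ and $I=[-\eta/2,1+\eta/2]$. Take the ellipse with foci at the ends of $I$ and left vertex $-3\eta/4$. After $I$ is mapped onto $[-1,1]$, it has $\varrho\ge e^{\sqrt\eta/2}$. Inside it, $|h''|\le K^2(4N)^{K+1}\le B^2$. Apply (B) to $h''$ with the degree $d=\lceil30\sqrt N\ln B\rceil$, and integrate twice. We get a polynomial $Q$ of degree at most $d+2$ with
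$$
|Q^{(i)}-h^{(i)}|\le2B^{-12}\quad\text{on }I,\qquad i=0,1,2.
$$

Choose an even $l$ between $6\sqrt N\ln N$ and $7\sqrt N\ln N$. Let $T_l$ be the Chebyshev polynomial, and put
$$
\Phi=\tfrac14\big(1+\xi^2+\zeta^2+l^{-4}T_l(2\zeta-1)\big),\qquad W=B^{-11}\Phi^{20K}.
$$
Recall that $|T_l''|\le l^4/3$ on $[-1,1]$ and $T_l''>0$ elsewhere. Hence the eigenvalues of $\Phi''$ are at least $1/6$, and $\Phi\ge(1+\xi^2)/5$. So the eigenvalues of $W''$ are at least $B^{-11}\Phi^{20K-1}$. On $[0,1]^2$ one has $\Phi\le1$ and $|\nabla\Phi|\le1$.

Let $P$ be $\xi^KQ(\zeta)+W$ minus the first-order Taylor polynomial of $W$ at the origin. The degree is as stated, and $P(0)=0$, $\nabla P(0)=0$. On $[0,1]^2$,
$$
|\nabla P-\nabla g|\le4KB^{-12}+40KB^{-11}\le B^{-10}.
$$
The other two bounds follow from this one. It remains to show that $P''>0$.

Let $\zeta\in I$. Then $g''\ge0$, and
$$
\|(\xi^K(Q-h))''\|\le4K^2B^{-12}(1+\xi^2)^{K/2}<B^{-11}\Phi^{20K-1},
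$$
because $4K^25^{20K}<B$.

Let $\zeta\notin I$. Then $|2\zeta-1|=\cosh v$ with $v\ge\sqrt\eta$. Since $|Q^{(i)}|\le2B^2$ on $[0,1]$ for $i\le2$, (A) gives
$$
\|(\xi^KQ)''\|\le B^3(1+\xi^2)^{K/2}e^{(d+2)v}.
$$
On the other hand, $\Phi\ge e^{lv}/(8l^4)\ge e^{lv/2}$, because $e^{lv/2}\ge N^3\ge8l^4$. Thus
$$
B^{-11}\Phi^{20K-1}\ge B^{-11}5^{-K/2}(1+\xi^2)^{K/2}e^{19Klv/2}.
$$
We have $19Kl/2-(d+2)\ge26\sqrt N\ln B$. So the right-hand side of the last inequality exceeds that of the preceding one by a factor of at least $B^{12}5^{-K/2}>1$. Lemma~\ref{poly} is proved.
\end{proof}

\subsection{Main results}

We use the notation \eqref{not}.

\begin{thm}\label{main}
Let $F$ be analytic and monotone, let \eqref{eq} be solvable, and let $u_0\in H$. Suppose that at least one of the conditions
$$
{\rm(i)}\ \ \sum_n\kappa_n^2=\infty,\qquad\qquad{\rm(ii)}\ \ \limsup_{n\to\infty}n^{-1/4}\theta_n>0
$$
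holds. Then $\|u_n-y\|\to0$. For noisy data, $\|u^\delta_{n_\delta}-y\|\to0$ as $\delta\to0$ under rule {\rm(a)} of Lemma~\ref{stop} and, if $u_0\notin\mathcal N$, under rule {\rm(b)}.

More generally, if $\sum\lambda_n^2=\infty$ and $\|u_n-y\|\not\to0$, then there are indices $n_1<n_2<\dots$ with
\begin{equation}\label{part}
\sum_j\frac1{n_{j+1}-n_j}<\infty,\qquad\sum_j(\theta_{n_{j+1}}-\theta_{n_j})^2<\infty.
\end{equation}
\end{thm}

\begin{proof}
We begin with the last assertion. After a translation, $y=0$ and $f=0$. By Lemma~\ref{basic}, $u_n\rightharpoonup0$ and $\|u_n\|\searrow\rho>0$. Let $C_0$ be the constant of Lemma~\ref{refl} for $R=\|u_0\|$. Choose $n_1$ so that
\begin{equation}\label{tail}
24C_0^2\sum_{i\ge n_1}\mu_i\le\frac{\rho^2}8.
\end{equation}
In particular, $\|\Delta_i\|\le\rho/4$ for $i\ge n_1$. Given $n_j$, let $n_{j+1}$ be the first $n>n_j$ for which at least one of the following holds:
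\begin{equation}\label{rule1}
\|u_n-u_{n_j}\|\ge\rho/4;
\end{equation}
\begin{equation}\label{rule2}
t_n\ge2t_{n_j}\quad\text{and}\quad n-n_j\ge\ln^2t_{n_j}.
\end{equation}
Such an $n$ exists, since $t_n\to\infty$. Put $l_j=n_{j+1}-n_j$ and $h_j=\theta_{n_{j+1}}-\theta_{n_j}$.

{\it The first series in \eqref{part} converges.} If the $j$-th block ends by \eqref{rule1}, then the Cauchy--Schwarz inequality gives
$$
\rho^2/16\le l_j\sum_{n_j\le i<n_{j+1}}\mu_i.
$$
If it is the $k$-th block that ends by \eqref{rule2}, then $l_j\ge(k\ln2)^2$. So $\sum1/l_j<\infty$.

{\it The second series converges.} For a given $j$ write $n=n_{j+1}$, $z=u_n$ and $L=\ln t_n=e^{\theta_n}$. If $h_j\le L^{-1/2}$, then
$$
h_j^2\le\int_{\theta_{n_j}}^{\theta_{n_{j+1}}}e^{-s/2}\,ds,
$$
so these indices contribute at most $2$. From now on let $h_j>L^{-1/2}$, and let $j$ be large.

For $i\le n_j$ put $\tau_i=\min(1,\theta_n-\theta_i)$. Then $\tau_i\ge L^{-1/2}$, and
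\begin{equation}\label{gap}
\ln\frac{t_n}{t_i}=L\big(1-e^{\theta_i-\theta_n}\big)\ge\frac{L\tau_i}2\ge\frac{\sqrt L}2.
\end{equation}
In particular, $t_n\ge4t_{n_j}$. Condition \eqref{rule2} fails at $n-1$. So either $t_{n-1}<2t_{n_j}$, in which case $\lambda_{n-1}\ge t_n/2$, or $l_j\le2L^2$. In both cases some $\lambda_i$ with $i<n$ is at least $t_n/(4L^2)$. By \eqref{res},
$$
\|F(z)\|\le\sigma:=(4R+1)L^2/t_n.
$$
Condition \eqref{rule1} also fails at $n-1$. Hence $\|z-u_{n_j}\|\le\rho/2$, and
\begin{equation}\label{close}
\langle u_{n_j},z\rangle\ge\rho^2/2.
\end{equation}

For $n_1\le i<n_j$, apply Lemma~\ref{refl} with $w=u_{i+1}$ and $\sqrt\epsilon=\tau_{i+1}/(4C_0)$. By \eqref{gap}, $e^{C_0L\sqrt\epsilon}\le(t_n/t_{i+1})^{1/2}$ and $\epsilon^{-2}\le CL^2$. Therefore
$$
\langle\Delta_i,z\rangle=-\lambda_i\langle F(u_{i+1}),z\rangle\le\frac{24C_0^2\,\mu_i}{\tau_{i+1}^2}+\frac{CL^8\lambda_i}{(t_nt_{i+1})^{1/2}}.
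$$
Sum over these $i$. The last terms add up to at most
$$
CL^8(t_{n_j}/t_n)^{1/2}\le CL^8e^{-\sqrt L/4},
$$
which tends to zero as $j\to\infty$. So does $\langle u_{n_1},z\rangle$, by weak convergence. Using $\tau_{i+1}^{-2}\le1+(\theta_n-\theta_{i+1})^{-2}$ together with \eqref{tail} and \eqref{close}, we find, for all large $j$ under consideration,
$$
\frac{\rho^2}4\le24C_0^2\sum_{i<n_j}\frac{\mu_i}{(\theta_{n_{j+1}}-\theta_{i+1})^2}.
$$
Now apply Lemma~\ref{cover} to the intervals $(\theta_{n_j},\theta_{n_{j+1}})$ and the measure with mass $\mu_i$ at $\theta_{i+1}$. It gives $\sum h_j^2<\infty$, and \eqref{part} is proved.

{\it Each of {\rm(i)} and {\rm(ii)} excludes \eqref{part}.} Suppose that \eqref{part} holds. Then $\sum_{n\ge n_1}\kappa_n^2\le\sum h_j^2<\infty$, so (i) fails. The Cauchy--Schwarz inequality, applied to the tails of the two series, gives $n_j/j^2\to\infty$ and $\theta_{n_{j+1}}=o(\sqrt j)$. Hence $\theta_n=o(n^{1/4})$, so (ii) fails.

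It remains to check that each of (i) and (ii) implies $t_{n+1}\ge2t_n$ infinitely often. Then $\sum\lambda_n^2=\infty$, and Lemma~\ref{stop} applies. Otherwise the numbers $L_n=\ln t_n$ have bounded increments, so $\theta_n=O(\ln n)$ and
$$
\kappa_n^2\le\Big(\frac{L_{n+1}-L_n}{L_n}\Big)^2\le C\Big(\frac1{L_n}-\frac1{L_{n+1}}\Big).
$$
Both conditions would then fail. Theorem~\ref{main} is proved.
\end{proof}

\begin{rem}{\rm
Condition (i) holds if $\lambda_n\ge t_n^{1+\epsilon}$ infinitely often. For example, take any indices with $n_1\ge2$ and $n_{k+1}\ge n_k^2$, put $a_{n_k}=n_k^{-2}$, and put $a_n=1$ for all other $n$. Condition (ii) holds for $a_n=\exp(-\exp n^\gamma)$ with $\gamma\ge1/4$. It also holds for the adaptive choice $a_n=\|F(u_n)-f\|^p$, $p>1$, if $u_0\notin\mathcal N$. Indeed, in this case the residuals tend to zero, and $a_{n+1}\le(Ra_n)^p$ by \eqref{res}.
}\end{rem}

\begin{rem}{\rm
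A step of \eqref{ppa} is a regularized equation of the kind treated by the Newton scheme of \cite{HR}, and it need not be solved exactly. Let (i) or (ii) hold, and let $\sum\|v_{n+1}-J_nv_n\|<\infty$. The proof above applies to the exact orbit started from $v_m$ at any index $m$. By \eqref{pseudo}, $(v_n)$ stays uniformly close to this orbit when $m$ is large. Hence $(v_n)$ converges in norm to a solution.
}\end{rem}

\begin{thm}\label{sharp}
There is an entire convex function $\phi$ on $\ell^2$ such that $F=\nabla\phi$ is analytic and compact, $F'(u)$ is injective for all $u$, and $0$ is the only solution of $F(u)=0$. For this equation, the initial guesses with $\inf_n\|u_n\|>0$ form an open dense set in each of the following cases:

{\rm(a)} for every sequence with $t_n\to\infty$ and $\kappa_n=O(\theta_n^{-\omega})$ for some $\omega>3$;

{\rm(b)} for a certain sequence with $\sum\kappa_n^p=\infty$ for all $0<p<2$.
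\end{thm}

Case (a) includes constant, power and geometric sequences $a_n$ that do not increase. It also includes $a_n=\exp(-\exp n^\gamma)$ with $0<\gamma<1/4$, for which $\theta_n\sim n^\gamma$ and $\kappa_n\sim\gamma n^{\gamma-1}$. Thus {\it the scheme with $a_n=\exp(-\exp n^\gamma)$, $\gamma>0$, converges in norm for all solvable analytic monotone equations if and only if $\gamma\ge1/4$.}

\begin{proof}
Index the basis vectors $e_j$ and the coordinates $u^j$ by $j\ge j_*$, where $j_*$ is large. Put
$$
N_j=\lceil j\ln^2j\rceil,\quad K_j=2\lceil e^{\sqrt j/\ln^2j}\rceil,\quad B_j=N_j^{K_j},\quad c_j=e^{-\ell_j}=\prod_{i=j_*}^jB_i^{-5}.
$$
Then $\sum1/N_j<\infty$, the $B_j$ increase, and $\ln B_{j+1}/\ln B_j\to1$. Comparing the sum $\ell_j$ with an integral, one gets
\begin{equation}\label{asymp}
\ell_j\asymp\sqrt j\,\ln^2j\,\ln B_j,\qquad\ln\ell_j\sim\frac{\sqrt j}{\ln^2j},\qquad\frac{K_j}{N_j}\asymp\frac{\ell_j}{j^{3/2}\ln^5j}.
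\end{equation}
Let $g_j$ and $P_j$ be the functions of Lemma~\ref{poly} for $N_j,K_j$. Define
$$
\phi(u)=\sum_jc_jP_j(u^j,u^{j+1}).
$$

{\it Properties of $F$.} By \eqref{asymp}, the degree $k_j$ of $P_j$ is $o(\ell_j)$. Apply (A) in each variable. On the ball of radius $R$ in the complexified space, the $j$-th term is at most
$$
c_jB_j^2(4R+3)^{2k_j}\le e^{-\ell_j/2}(4R+3)^{2k_j}.
$$
So the series converges uniformly on complex balls. Thus $\phi$ is entire, and $F$ is analytic by Cauchy's estimates. Each term depends on two coordinates, so $F$ maps weakly convergent sequences to norm convergent ones. Lemma~\ref{poly} gives $F(0)=0$ and $\langle F'(u)v,v\rangle>0$ for $v\ne0$.

{\it The sequences.} In both cases we shall have, for all large $j$,
\begin{equation}\label{adm2}
t_{n+1}\le\max\big(B_j^{-2}/c_j,\ e^{K_j/N_j}t_n\big)\qquad\text{whenever }t_n\le B_j^2/c_j.
\end{equation}
In case (a), put $L_n=\ln t_n$. Then $L_{n+1}-L_n\le CL_n(\ln L_n)^{-\omega}$. The function $L(\ln L)^{-\omega}$ is eventually increasing and unbounded. So if $j$ is large and $t_n\le B_j^2/c_j\le e^{2\ell_j}$, then
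$$
L_{n+1}-L_n\le C\ell_j(\ln\ell_j)^{-\omega}\le K_j/N_j,
$$
by \eqref{asymp} and $\omega>3$.

For case (b), let $t_{n+1}=2t_n$, except that $t_{n+1}=B_{j+1}^{-2}/c_{j+1}$ if $B_j^2/c_j<t_n\le2B_j^2/c_j$ for some $j$. Then \eqref{adm2} holds. For each $j$ there is one exceptional step. At this step $t_{n+1}/t_n\ge B_j/2$, and so
$$
\kappa_n\ge c\ln B_j/\ell_j\ge c\,j^{-1/2}\ln^{-2}j.
$$
Hence $\sum\kappa_n^p=\infty$ for $0<p<2$.

{\it An orbit that stays away from zero.} Let $U_n$ be the map $u_0\mapsto u_n$, and fix $r\in(0,1]$. We claim that
\begin{equation}\label{away}
\liminf_{i\to\infty}\ \inf_n\|U_n(re_i)\|\ge r.
\end{equation}
Let $i$ be large, and put $\epsilon_i=\sum_{j\ge i}1/N_j$. We build an approximate orbit $(v_n)$ with $v_0=re_i$, in stages $j=i,i+1,\dots$.

Stage $j$ starts from a point $r_je_j$, at an index $n$ with $c_jt_n\le B_j^{-2}$. This condition holds for $j=i$ and $n=0$. The stage follows the points of Lemma~\ref{stage} in the plane of $e_j,e_{j+1}$, with the times $\tau$ equal to the successive values of $c_jt_n$. Condition \eqref{adm} follows from \eqref{adm2}. The last point $(\xi,\zeta)$ of the stage is replaced by $(0,\zeta)$, and we put $r_{j+1}=\zeta$. At that moment $t_n\le B_j^2/c_j$, so $c_{j+1}t_n\le B_{j+1}^{-2}$, as the next stage requires. By induction,
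$$
1\ge r_j^2\ge r^2-13\epsilon_i>N_j^{-2},
$$
so the lemma applies at every stage.

At a point $\xi e_j+\zeta e_{j+1}$ of stage $j$, only the terms $j-1$, $j$, $j+1$ of $\phi$ can have a nonzero gradient. Since $\nabla g_{j-1}(0,\xi)=0$, the value of $F$ differs from $c_j\nabla g_j$ by at most
$$
c_{j-1}B_{j-1}^{-10}+c_jB_j^{-10}+c_{j+1}B_{j+1}^2.
$$
The steps $\lambda_n$ of the stage add up to at most $B_j^2/c_j$. By \eqref{defect}, the errors of the stage, including the final replacement, add up to at most
$$
B_j^7B_{j-1}^{-10}+B_j^{-8}+B_j^2B_{j+1}^{-3}+1/N_j\le2/N_j.
$$
By \eqref{pseudo}, $\|U_n(re_i)-v_n\|\le2\epsilon_i$ for all $n$. The norms $\|U_n(re_i)\|$ do not increase, so all of them are at least $(r^2-13\epsilon_i)^{1/2}-2\epsilon_i$. This proves \eqref{away}.

{\it Openness and density.} The set in question is open, because the maps $U_n$ are nonexpansive. Let $v$ lie outside it, so that $U_nv\to0$, and let $r\in(0,1]$. Choose $m$ with $\|U_mv\|\le r/2$. For every $x$ one has $F(x+re_i)\to F(x)$ as $i\to\infty$. So \eqref{pseudo} and \eqref{defect} give
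$$
U_m(v+re_i)-U_mv-re_i\to0,\qquad U_m(re_i)-re_i\to0.
$$
Thus $\|U_n(v+re_i)-U_n(re_i)\|\le r/2+o(1)$, uniformly in $n\ge m$. By \eqref{away}, the point $v+re_i$ belongs to the set for large $i$. Theorem~\ref{sharp} is proved.
\end{proof}

\begin{thm}\label{dc}
Let $H=\ell^2$. Consider all solvable equations \eqref{eq} with a monotone $F\in C\{m_j\}$, and all initial guesses. The following statements are equivalent.

{\rm(a)} The class $C\{m_j\}$ is quasi-analytic.

{\rm(b)} There is a function $\Omega$, depending only on $(m_j)$, such that $\|u_n-y\|\to0$ whenever $\lambda_n\ge\Omega(t_n)$ for infinitely many $n$.

{\rm(c)} There is one sequence $(a_n)$ for which $u_n$ always converges in norm to a solution.
\end{thm}

\begin{proof}
{\it Let us prove that {\rm(a)} implies {\rm(b)}.} For $t\ge1$, the functions on $[-1,1]$ with $|\psi^{(j)}|\le t^{j+1}m_j$ for all $j$ form a compact subset of $C[-1,1]$. By (C), none of them except $0$ vanishes on $[0,1]$. So there is an $\omega(t)\in(0,1]$ such that, for these functions,
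\begin{equation}\label{prop}
|\psi|\le\omega(t)\ \text{ on }[0,1]\quad\Longrightarrow\quad|\psi(-1)|\le t^{-2}.
\end{equation}
Put $\Omega(t)=t\,\omega(t)^{-2}$.

Translate so that $y=0$ and $f=0$. By Lemma~\ref{basic}, $u_n\rightharpoonup0$. Let $n$ be large, with $\lambda_n\ge\Omega(t_n)$, and put $z=u_{n+1}$. Then $\|F(z)\|\le\sigma:=R/\lambda_n\le1$.

Let $s\in[0,1]$ and $\|v\|\le1$. Add the monotonicity inequalities for the pairs $(sz+v,z)$ and $(sz+v,0)$ with the weights $s$ and $1-s$. We get $\langle F(sz+v),v\rangle\ge-(R+1)\sigma$. Since $F$ is Lipschitz on bounded sets,
$$
\langle F(sz),v\rangle\ge-C\|v\|^2-(R+1)\sigma.
$$
Taking all $v$ with $\|v\|=\sqrt\sigma$, we obtain $\|F(sz)\|\le C\sqrt\sigma\le\omega(t_n)$. Now apply \eqref{prop}, with $t=t_n$, to the functions $s\mapsto\langle F(sz),e\rangle$, $\|e\|=1$. It gives $\|F(-z)\|\le t_n^{-2}$.

Monotonicity for the pair $(u_{i+1},-z)$ yields
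$$
\langle\Delta_i,z\rangle=-\lambda_i\langle F(u_{i+1}),z\rangle\le\mu_i+2R\lambda_it_n^{-2}.
$$
Sum this over $p\le i<n$, where $p$ is fixed. The result is
$$
\|z\|^2\le\langle u_p,z\rangle+\sum_{i\ge p}\mu_i+\frac{2R}{t_n}+R\|\Delta_n\|.
$$
Let $n\to\infty$ through the long steps, and then let $p\to\infty$. Since $\|u_n\|$ does not increase, it tends to zero.

Statement (b) implies (c): take $\lambda_n=\Omega(t_n)$.

{\it Let us prove that {\rm(c)} fails if {\rm(a)} fails.} Let $(a_n)$ be given. If $\sum\lambda_n<\infty$, then $F=I$, $f=0$, $u_0\ne0$ is a counterexample. So let $\sum\lambda_n=\infty$.

Take the compactly supported function from (C), translate it so that its support begins at $0$, integrate it, and normalize. We get a nondecreasing $\psi$ with $0\le\psi\le1$, which vanishes exactly on $(-\infty,0]$ and satisfies $|\psi^{(j)}|\le C^{j+1}m_j$. Here we used $m_{j-1}\le m_j/m_1$.

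Divide the quarter circle from $e_j$ to $e_{j+1}$ into $2^j$ equal arcs, for $j=1,2,\dots$. Let $p_0=e_1,p_1,p_2,\dots$ be the division points in their natural order. Let $\nu_k$ be the unit vector in the plane of $p_k,p_{k+1}$ with $\langle\nu_k,p_{k+1}\rangle=0$ and $\langle\nu_k,p_k\rangle>0$. If $p_{k+1}=e_j\cos\alpha+e_{j+1}\sin\alpha$, $0<\alpha\le\pi/2$, then $\nu_k=e_j\sin\alpha-e_{j+1}\cos\alpha$. Hence
\begin{equation}\label{sign}
\langle\nu_k,p_i\rangle\le0\qquad\text{for all }i>k.
\end{equation}
Put $z_0=e_1$ and $z_{k+1}=z_k-\langle\nu_k,z_k\rangle\nu_k$. Each $z_k$ is a positive multiple of $p_k$. The squares of the angles are summable, so $\|z_k\|\searrow\rho>0$. Put $\epsilon=\rho/10$.

We take $f=0$ and
$$
F(u)=\sum_{k\ge0}b_k\,\psi(\langle\nu_k,u\rangle)\,\nu_k,\qquad0<b_k\le2^{-k}.
$$
This operator is monotone, belongs to $C\{m_j\}$, and vanishes at $0$. The numbers $b_k$, indices $n_k$ and an approximate orbit $(v_n)$ are chosen inductively, starting with $n_0=0$.

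Given $n_k$, choose $b_k$ so that $b_kt_{n_k}\le\epsilon2^{-k}$. Start from $v_{n_k}=z_k$ and run the scheme with only the $k$-th term of $F$. The points move along the segment $[z_k,z_{k+1}]$. They converge to $z_{k+1}$, because $\sum\lambda_n=\infty$ and $\psi>0$ on $(0,\infty)$. Let $n_{k+1}>n_k$ be an index at which the distance to $z_{k+1}$ is at most $\epsilon2^{-k}$, and replace that point by $z_{k+1}$.

By \eqref{sign}, the $k$-th term of $F$ vanishes on all later segments. So it contributes to the errors \eqref{defect} only before the index $n_k$, and in total by at most $b_kt_{n_k}$. By \eqref{pseudo}, the exact orbit with $u_0=e_1$ satisfies $\|u_{n_k}-z_k\|\le4\epsilon$ for all $k$. Among the $z_k$ there is a multiple of each $e_j$, of norm at least $10\epsilon$. Therefore $(u_n)$ is not a Cauchy sequence. Theorem~\ref{dc} is proved.
\end{proof}

\begin{rem}{\rm
Theorems~\ref{main} and \ref{sharp} determine the critical exponents, but they do not classify all sequences $(a_n)$. A necessary and sufficient condition for irregular sequences in the analytic class remains open. No rate of convergence is asserted.
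}\end{rem}

\end{document}
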